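# Which Relay Should Keep the Packet? Storage Rules and Throughput in Multi-Relay Cooperative Random Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several relays overhear a packet that has missed its destination, one of them must be chosen to store it. We ask how much throughput this choice can buy in a slotted random access network with saturated users, $K$ relays and a collision channel with erasures. We optimize jointly over storage rules that may use all queue lengths and over fixed relay transmission probabilities in $(0,1)$. A simple "staircase" design approaches an explicit throughput, which we prove optimal in three settings:

- two relays with arbitrary links;
- any number of relays with arbitrary links, in the limit where all relay transmission probabilities tend to one;
- $K$ identical relays with reception probability $p\ge 3/4$ and arbitrary transmission probabilities, under an explicit load condition that holds for all large $K$.

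For identical relays and any fixed $p$ and load, the least possible penalty from relay collisions is asymptotic to an explicit constant times $K(1-p)^K$. It stays bounded away from zero if the relays share one transmission probability or if storage ignores the queues. For two identical relays with a common transmission probability, storing at the smaller queue gives the lowest throughput of all stable rules.

## I. Introduction

In network-level cooperation, a relay takes over packets that the destination failed to receive and forwards them later [2]. Adding relays rescues more packets. Under random access, however, the relays also collide with each other, and this can cancel the benefit.

Papadimitriou, Pappas, Traganitis and Angelakis [1] studied this tension for two relays. On the collision channel they let a fair coin decide which relay stores a packet heard by both, and found that the second relay brought no advantage unless the users were clustered. We treat that coin as a design variable. Which relay should keep the packet, and how much of the loss from relay collisions is unavoidable?

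### A. Related Work

The analysis in [1] gives stability conditions and upper and lower bounds on the throughput. Under multi-packet reception, that work also simulates the rule "Smaller Queue Stores Packet" and compares it with storing a copy at both relays. For one relay, the throughput in the stable regime does not depend on the relay's transmission probability [3].

Dimitriou and Pappas [4] analyze two relays that adapt their transmission probabilities, with probabilistic storage and with the users on a separate channel. Saxena, Dimitriou and Kapodistria [5] obtain the equilibrium distribution for two colliding relays under shortest-queue storage. In their model every packet reaches both relays, and relay transmissions do not block arrivals. Munari et al. [6] consider many relays with an orthogonal downlink. We know of no earlier work that optimizes the storage rule in the model of [1].

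Several of our tools are classical: state-dependent time changes of Markov chains [9], performance bounds from test functions [10], [11], and the random order generated by competing exponential clocks [12]. Theorem 3(b) uses the usual coupling for shortest-queue optimality [7], [8], which here leads to the opposite conclusion for throughput.

### B. Contribution

The throughput of user $u$ is $D_u/Z$. Here $D_u$ is its throughput without relay interference, and $1/Z$ is the fraction of slots in which all relays are silent. All users therefore want the same thing, a small $Z$.

Our design ranks the relays from least to most persistent. While some relay is backlogged, it sends each new packet, whenever possible, to a relay no more persistent than the most persistent backlogged one. We prove the following.

1. In every network this design approaches an explicit value $Z^*$ (Theorem 1). No design does better in the limit where all relay transmission probabilities tend to one (Theorem 2).
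2. For two relays, $Z^*$ is optimal over all transmission probabilities. For two identical relays with a common transmission probability, the smaller-queue rule is the worst stable rule (Theorem 3).
3. For $K$ identical relays with reception probability $p$ and normalized load $\Lambda$,
$$Z^*=\frac{1+\Lambda(1+\alpha p)^K}{1+\alpha},\qquad \alpha=\Lambda(1-p)^K .$$
This is optimal over all transmission probabilities if $p\ge3/4$ and $\alpha(K-1)(K-2)\le1/6$. These conditions cover the collision-channel parameters of [1], without clustering, for every $K$ and up to 300 users. For every fixed $p$ and $\Lambda$, the optimal collision penalty is asymptotic to $p\Lambda^2K(1-p)^K$. A vanishing penalty requires both queue-aware storage and unequal transmission probabilities (Theorem 4).

For $K\ge3$ outside these settings, we do not prove that $Z^*$ is exactly optimal.

Section II describes the model, Section III contains the analysis, Section IV gives numerical values, and Section V concludes.

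## II. System Model

### A. Network Model

We use the unclustered collision model of [1] with $K$ relays. Time is slotted. There are $N$ saturated users, and user $u$ transmits in a slot with probability $\tau_u\in(0,1)$. Relay $R_i$ has an infinite buffer holding $x_i$ packets and has no traffic of its own. If $x_i>0$ we call it *busy*, and it transmits with probability $q_i\in(0,1)$.

If two or more nodes transmit in a slot, nothing is received. A lone transmission by user $u$ reaches the destination with probability $p_{ud}$ and relay $R_i$ with probability $p_{uR_i}$, independently. A lone transmission by $R_i$ reaches the destination with probability $p_{R_id}>0$. Acknowledgements are instantaneous and error free.

If a user's packet misses the destination and is received by a nonempty set $S$ of relays, exactly one member of $S$ stores it.

**Definition 1.** A *storage rule* gives a probability distribution $\psi(\cdot\mid x,S)$ on $S$ for each queue vector $x$ and each nonempty set $S$. A *design* consists of a storage rule and a vector $(q_1,\dots,q_K)\in(0,1)^K$.

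With $s_u=\tau_u\prod_{v\ne u}(1-\tau_v)$, define
$$
\begin{aligned}
a_S&=\sum_u s_u(1-p_{ud})\prod_{i\in S}p_{uR_i}\prod_{i\notin S}(1-p_{uR_i}),\\
b_i&=p_{R_id}\prod_u(1-\tau_u),\qquad
D_u=s_u\Big[1-(1-p_{ud})\prod_i(1-p_{uR_i})\Big].
\end{aligned}\tag{1}
$$
Sums over $S$ range over nonempty sets, and we assume $A=\sum_Sa_S>0$.

We call the network *uniform* if $b_i=b$ and $p_{uR_i}=p_i\in(0,1)$ for all $u$ and $i$. The relays are *identical* if in addition $p_i=p$ for all $i$. In a uniform network we put
$$\Lambda=\frac1b\sum_us_u(1-p_{ud}),\qquad \alpha=\Lambda\prod_i(1-p_i),\qquad L_S=\frac{a_S}{b},\qquad L=\frac Ab=\Lambda-\alpha .$$

### B. Queue Stability

The queue vector is a Markov chain, and the empty state is accessible from every state. A design is *stable* if this chain has a stationary distribution, which is then unique. Throughputs are computed under that distribution.

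**Remark 1.** As in [1], we require $q_i<1$. If all $q_i=1$, a system started empty never stores two packets, but any state with two busy relays is a permanent deadlock. Our optimal designs approach this boundary, so their collision episodes are rare but can be long. The results concern long-run throughput only. Section IV gives a two-relay example away from the limit.

## III. Analysis

### A. A Change of Time

Let $I_i=\mathbf 1\{x_i>0\}$, $w_i=q_i/(1-q_i)$ and $\mu_i=b_iw_i$. Put
$$z_i(x)=\sum_{S\ni i}a_S\,\psi(i\mid x,S).\tag{2}$$
For a set $V$ of relays, write $I_V=\prod_{i\in V}I_i$, $w_V=\prod_{i\in V}w_i$ and $\mu(V)=\sum_{i\in V}\mu_i$.

Consider the continuous-time chain in which $x_i$ increases by one at rate $z_i(x)$ and decreases by one at rate $\mu_iI_i$. From now on, $\mathbb P$ and $\mathbb E$ refer to its stationary distribution.

**Lemma 1.** A design is stable if and only if this chain has a stationary distribution. In that case the throughput of user $u$ is $D_u/Z$, where
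$$Z=\mathbb E\prod_i(1+w_iI_i)=1+\sum_{k=1}^KZ_k,\qquad Z_k=\sum_{|V|=k}w_V\,\mathbb E I_V .\tag{3}$$

*Proof.* Let $\Pi(x)=\prod_i(1+w_iI_i)$. In state $x$, all relays are silent with probability $1/\Pi(x)$, and only relay $i$ transmits with probability $w_iI_i/\Pi(x)$. The slotted chain therefore moves up in coordinate $i$ with probability $z_i/\Pi$ and down with probability $\mu_iI_i/\Pi$.

Hence $\pi$ solves the slotted balance equations exactly when $\pi/\Pi$ solves those of the continuous-time chain. Since $1\le\Pi\le\prod_i(1+w_i)$, one is summable exactly when the other is. The fraction of slots with all relays silent is $\sum_x\pi(x)/\Pi(x)=1/\mathbb E\Pi$. In such a slot, user $u$ hands over a packet with probability $D_u$. ∎

Two balance relations will be used repeatedly. Summing the cut equations between $x_i=n$ and $x_i=n+1$ gives
$$f_i:=\mathbb Ez_i=\mu_i\,\mathbb EI_i .\tag{4}$$
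The event $\{I_V=1\}$ is left at rate at most $\mu(V)$, so
$$\mu(V)\,\mathbb EI_V\ \ge\ \sum_{i\in V}\mathbb E\big[z_i(1-I_i)I_{V\setminus i}\big].\tag{5}$$

By (4), $Z_1=\sum_if_i/b_i$, which equals $L$ in a uniform network. The remainder $Z-1-L$ is the *collision penalty*: the number of slots in which two or more relays transmit, per slot in which none does.

If the rule ignores $x$, the continuous-time chain consists of independent M/M/1 queues, and $Z=\prod_i(1+f_i/b_i)$. This will be our baseline.

### B. The Staircase Design

Fix an order $\sigma$ of the relays and label them $1,\dots,K$ accordingly. Define $F_K=1$ and, for $m=K-1,\dots,0$,
$$F_m=1+\sum_{S\subseteq\{m+1,\dots,K\}}a_S\min_{i\in S}\frac{F_i}{b_i}.\tag{6}$$
Let $i(S)$ attain the minimum. Put $Z_\sigma=F_0$ and $Z^*=\min_\sigma Z_\sigma$.

**Definition 2.** Let $h(x)$ be the largest index of a busy relay, with $h(0)=0$. If $S$ contains an index at most $h(x)$, the *staircase rule* stores the packet at the largest such index. Otherwise it stores the packet at $i(S)$.

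**Theorem 1.** In any network, use the staircase rule for the order $\sigma$, and let $q_1\to1$ and $(1-q_{i+1})/(1-q_i)\to0$ for all $i<K$. Then the design is eventually stable, and $\limsup Z\le Z_\sigma$.

*Proof.* We have $\mu_1\to\infty$ and $\mu_{i+1}/\mu_i\to\infty$. Put $\theta=\sqrt{\mu_1/A}$. Eventually $\theta>2$ and $\mu_1=\min_i\mu_i$. The total backlog $|x|$ is then dominated by an M/M/1 queue with load $\theta^{-2}$. This gives stability and $\mathbb E\theta^{|x|}<\infty$.

Let $g(n)=(\theta^n-1)/(\theta-1)$ and $g_V=\prod_{i\in V}g(x_i)$, so that $I_V\le g_V\le\theta^{|x|}$. We have
$$g(n+1)-g(n)=1+(\theta-1)g(n),\qquad g(n)-g(n-1)\ge(1-1/\theta)g(n)\quad(n\ge1).$$
For nonempty $V$ we also have $\theta A\le\mu(V)/\theta$. The drift of $g_V$ is therefore at most
$$\sum_{i\in V}z_i\,g_{V\setminus i}-(1-2/\theta)\,\mu(V)\,g_V .$$
Its stationary mean is zero. With $v(V)=w_V\mathbb Eg_V$ and $v(\emptyset)=1$, this gives
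$$(1-2/\theta)\,v(V)\le\sum_{i\in V}\frac{\mu_i}{\mu(V)}\,\frac{w_{V\setminus i}\,\mathbb E[z_i\,g_{V\setminus i}]}{b_i}.\tag{7}$$
Since $z_i\le A$, induction on $|V|$ shows that every $v(V)$ stays bounded. Hence only the term $i=n:=\max V$ in (7) survives in the limit.

Write $W=V\setminus n$ and $m=\max W$, with $\max\emptyset=0$. Let $c(m,n)$ be the sum of $a_S$ over the sets $S\subseteq\{m+1,\dots,K\}$ with $i(S)=n$. If all of $W$ is busy and no relay $l\ge n$ is busy, the rule gives $z_n\le c(m,n)$. Thus, in every state,
$$z_n\,g_W\le c(m,n)\,g_W+A\sum_{l\ge n}g_{W\cup l}.$$
Moreover, $w_W\mathbb Eg_{W\cup l}=v(W\cup l)/w_l\to0$. It follows that
$$\limsup v(V)\le \frac{c(m,n)}{b_n}\,\limsup v(W).$$
Iterating, with $i_0=0$,
$$\limsup Z\le\limsup\sum_Vv(V)\le1+\sum_{k\ge1}\ \sum_{i_1<\dots<i_k}\ \prod_{l=1}^k\frac{c(i_{l-1},i_l)}{b_{i_l}} .$$
The right side equals $F_0$, because (6) reads $F_m=1+\sum_{n>m}c(m,n)F_n/b_n$. ∎

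In a uniform network the recursion can be solved, and the order does not matter.

**Proposition 1.** In a uniform network, every order gives $Z_\sigma=1+\sum_{k\ge1}\Phi_k$, where
$$\Phi_k=\alpha^{k-1}\sum_S\binom{|S|-1}{k-1}L_S .\tag{8}$$
Consequently
$$Z^*=\frac{1+\Lambda\prod_i(1+\alpha p_i)}{1+\alpha}.\tag{9}$$

*Proof.* The sequence $F_m$ is nonincreasing, so we may take $i(S)=\max S$. Write $S<S'$ if $\max S<\min S'$. Unrolling (6) gives $F_0=1+\sum_k\Phi_k$ with
$$\Phi_k=\sum_{S_1<\dots<S_k}L_{S_1}\cdots L_{S_k}.$$
By (1), $L_SL_{S'}=\alpha L_{S\cup S'}$ for disjoint sets. A set $S$ splits into $k$ consecutive nonempty blocks in $\binom{|S|-1}{k-1}$ ways, which proves (8).

Summing over $k$ gives $F_0=1+\sum_SL_S(1+\alpha)^{|S|-1}$. Finally, $\alpha+\sum_SL_S(1+\alpha)^{|S|}=\Lambda\prod_i(1+\alpha p_i)$, which yields (9). ∎

### C. A Converse for Arbitrary Networks

**Theorem 2.** Let $K\ge2$. For a stable design, let $\bar\mu$ be the sum of the two smallest $\mu_i$, and put $\gamma=\bar\mu/(\bar\mu+A)$. Then
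$$Z\ge\gamma^{K-1}Z^* .$$
In a uniform network, moreover, $Z_k\ge\gamma^{k-1}\Phi_k$ for every $k$.

Since $\gamma\to1$ as $\min_iq_i\to1$, Theorems 1 and 2 show that $D_u/Z^*$ is the best throughput in that limit.

*Proof.* Put $M(V)=w_V\mathbb EI_V$ and $\zeta_i(W)=\mathbb E[z_i\mid I_W=1]$. Then $\zeta_i(W)=\sum_{S\ni i}a_S\psi_W(i\mid S)$ for some distributions $\psi_W(\cdot\mid S)$ on $S$. If $\mathbb EI_W=0$, choose these distributions arbitrarily.

Since $\sum_iz_i=A$, inequality (5) gives $(\mu(V)+A)\mathbb EI_V\ge\sum_{i\in V}\mathbb E[z_iI_{V\setminus i}]$. Hence, for $|V|\ge2$,
$$M(V)\ge\gamma\sum_{i\in V}\frac{\mu_i}{\mu(V)}\,\frac{\zeta_i(V\setminus i)}{b_i}\,M(V\setminus i).\tag{10}$$
By (4), $M(\{i\})=\zeta_i(\emptyset)/b_i$.

Let $\xi_1,\dots,\xi_K$ be independent exponential variables with rates $\mu_1,\dots,\mu_K$. For distinct $i_1,\dots,i_k$,
$$\Pr(\xi_{i_1}>\dots>\xi_{i_k})=\prod_{l=1}^k\frac{\mu_{i_l}}{\mu_{i_1}+\dots+\mu_{i_l}} .$$
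Let $\sigma$ list the relays by decreasing $\xi_i$. Unrolling (10) now gives
$$Z_k\ge\gamma^{k-1}\,\mathrm E_\sigma\sum_{i_1<_\sigma\dots<_\sigma i_k}\ \prod_{l=1}^k\frac{\zeta_{i_l}(\{i_1,\dots,i_{l-1}\})}{b_{i_l}}.\tag{11}$$

Fix $\sigma$ and relabel the relays accordingly. One plus the total over $k$ of the sums in (11) is $\Psi(\emptyset)$, where
$$\Psi(W)=1+\sum_{i>\max W}\frac{\zeta_i(W)}{b_i}\,\Psi(W\cup i).$$
We show that $\Psi(W)\ge F_m$, where $m=\max W$, by downward induction on $m$. Keeping only the sets that lie entirely above $m$,
$$\Psi(W)\ge1+\sum_{S\subseteq\{m+1,\dots,K\}}a_S\sum_{i\in S}\psi_W(i\mid S)\frac{F_i}{b_i}\ge F_m .$$
Thus $\Psi(\emptyset)\ge Z_\sigma\ge Z^*$, which proves the first claim.

For a uniform network, define $\Phi_0(m)=1$ and
$$\Phi_k(m)=\sum_{S\subseteq\{m+1,\dots,K\}}L_S\,\Phi_{k-1}(\max S).$$
This is nonincreasing in $m$, and $\Phi_k(0)=\Phi_k$. The same induction, with $\Phi_{k-1}(i)$ in place of $F_i$, shows that the $k$th sum in (11) is at least $\Phi_k$. ∎

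### D. Two Relays

Write $a_1,a_2,a_{12}$ for $a_{\{1\}},a_{\{2\}},a_{\{1,2\}}$.

**Theorem 3.** Let $K=2$.

(a) For arbitrary links, the infimum of $Z$ over all stable designs is
$$Z^*=1+\frac{a_1}{b_1}+\frac{a_2}{b_2}+\frac{a_{12}}{\max(b_1,b_2)}+\frac{a_1a_2}{b_1b_2}.\tag{12}$$

(b) Suppose $a_1=a_2$, $b_1=b_2$ and $q_1=q_2$. If some rule is stable, then storing at the smaller queue is stable, and its throughput is at most that of every stable rule.

*Proof.* (a) Label the relays so that $b_2\ge b_1$. Then (6) gives the right side of (12), which is approachable by Theorem 1.

Conversely, $f_i\ge a_i$ and $f_1+f_2=A$, so $Z_1$ is at least the sum of the three linear terms. Queue $i$ dominates the M/M/1 queue that has the same service clock and receives only the packets heard by relay $i$ alone. These two M/M/1 queues are independent, and $a_i\le f_i<\mu_i$. Hence $\mathbb EI_1I_2\ge a_1a_2/(\mu_1\mu_2)$, that is, $Z_2\ge a_1a_2/(b_1b_2)$.

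(b) Write $\mu=\mu_1=\mu_2$. By (4), $Z_1$ does not depend on the rule, and
$$\mathbb EI_1I_2=A/\mu-1+\mathbb P(x=0).$$
It therefore suffices to show that the smaller-queue rule maximizes $\mathbb P(x=0)$.

Describe the state by $y=\max(x_1,x_2)$ and $s=x_1+x_2$. Start the smaller-queue system and any other system empty. Couple their shared arrivals, and couple their exclusive arrivals and service clocks by rank (longer or shorter queue). The possible updates of $(y,s)$ are:

- arrival at the longer queue: $(y+1,\ s+1)$;
- arrival at the shorter queue: $(\max(y,\lceil (s+1)/2\rceil),\ s+1)$;
- service at the longer queue: $(\max(y-1,\lceil s'/2\rceil),\ s')$, where $s'=\max(s-1,0)$;
- service at the shorter queue: $(y,\ \max(s-1,y))$.

Each map is nondecreasing in $(y,s)$, and the second is at most the first. So $(y,s)$ under the smaller-queue rule never exceeds its value under the other rule. The smaller-queue system is empty whenever the other one is, which proves both claims. ∎

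By (12), packets heard by both relays need not contribute to the collision term at all. Part (b) concerns the collision channel and does not contradict the multi-packet reception simulations of [1].

### E. Any Number of Identical Relays

Theorem 2 is weak when some relays transmit rarely. Such relays could conceivably help, by absorbing packets into long backlogs. We now bound that possibility. Put $r=1-p$ and $\beta=1/r$, so that $\alpha=\Lambda r^K$.

**Theorem 4.** Consider $K$ identical relays. All infima are over stable designs.

(a) If $p\ge3/4$ and $\alpha(K-1)(K-2)\le1/6$, then
$$\inf Z=Z^*=\frac{1+\Lambda(1+\alpha p)^K}{1+\alpha}.$$

(b) For any fixed $p\in(0,1)$ and $\Lambda>0$, as $K\to\infty$,
$$\inf Z-1-L=p\Lambda^2Kr^K\Big(1+O\Big(\frac{\log K}{K}\Big)\Big).$$

(c) Let $K\ge2$. If all $q_i$ are equal, or if the rule ignores the queue lengths, then every stable design has
$$Z-1-L\ge \frac{L(r\Lambda-\alpha)}{6}.$$
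For fixed $p$ and $\Lambda$, this bound tends to $r\Lambda^2/6$ as $K\to\infty$.

The proof rests on a lower bound for $Z_2$ that holds at all transmission probabilities.

#### 1) Notation

Rescale time so that $b=1$. Then $\mu_i=w_i$, $a_S=L_S$ and $A=L$. Label the relays so that $\mu_1\le\dots\le\mu_K$, and put $Y_i=\mu_iI_i$. Thus $\mathbb EY_i=f_i$ and $Z_2=\sum_{i<j}\mathbb EY_iY_j$.

The sets $S$ contained in $n$ given relays have total rate $\ell_n$. Those among them that contain a specified relay have total rate $\delta_n$. Explicitly,
$$\ell_n=\alpha(\beta^n-1),\qquad \delta_n=\ell_n-\ell_{n-1}=p\alpha\beta^n,\qquad \ell_K=L,\qquad\delta_K=p\Lambda .$$
Grouping pairs $S_1<S_2$ by $n=\max S_1$ and $j=\min S_2$ gives
$$\Phi_2=\sum_{n<j}\delta_n\delta_{K-j+1}=\sum_{n<K}\delta_n\ell_{K-n},\qquad \delta_n\ell_{K-n}\le p\alpha\Lambda .\tag{13}$$

Let $\Delta_n=\sum_{j\le n}f_j-\ell_n$. Then $\Delta_n\ge0$ and $\Delta_0=\Delta_K=0$. For a nonincreasing sequence $H_j$ and $0\le h<K$, summation by parts gives
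$$\sum_{j>h}f_jH_j\ge\sum_{j>h}\delta_jH_j-\Delta_hH_{h+1}.\tag{14}$$

Put $t=\frac23\delta_K$, and let $m$ be the number of relays with $\mu_j\le t$. For distinct $n,j>m$ define
$$\kappa_{nj}=\frac{\mu_n}{\mu_n+\mu_j+2\delta_{K-1}},\qquad G_j=\sum_{m<n<j}\delta_{K-n}\,\kappa_{nj}+\sum_{n>j}\delta_{K-n+1}\,\kappa_{nj}.$$
The coefficients in $G_j$ sum to $\ell_{K-m-1}$. Also $G_j\ge G_{j+1}$, because $\kappa_{nj}\ge\kappa_{n,j+1}$ for $n\ne j,j+1$, and $\kappa_{j+1,j}\ge\kappa_{j,j+1}$.

For $h\ge m$, collecting the two terms that belong to each pair $n<j$ gives
$$\sum_{j>h}\delta_jG_j\ \ge\sum_{h<n<j}\delta_n\delta_{K-j+1}\,\frac{\mu_j+\beta^{2(j-n)-1}\mu_n}{\mu_j+\mu_n+2\delta_{K-1}}.\tag{15}$$
The fraction is at least one whenever $(\beta-1)\mu_n\ge2\delta_{K-1}$.

#### 2) The bound on pairwise collisions

**Lemma 2.** Let $K\ge2$ and $p\in(0,1)$, and consider any stable design. If $m=K$, then $Z_2\ge L^2/6$. If $m<K$ and $B=\ell_K-\ell_m$, then
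$$Z_2\ge\frac27B\ell_m+\frac3{35}B\Delta_m+\sum_{j>m}f_jG_j .\tag{16}$$

*Proof.* Let $Y=\sum_{j\le m}Y_j$ and $Q=\sum_{i<j\le m}Y_iY_j$. Then $Q\ge0$ and $Q\ge Y(Y-t)/2$. If $m=K$, Jensen's inequality and $t\le\frac23L$ give $Z_2\ge L(L-t)/2\ge L^2/6$.

Now let $m<K$, so that $B\ge\delta_K$. We treat two groups of pairs separately.

*Pairs with a member in $\{1,\dots,m\}$.* Let $j\le m<i$. From (5) and $z_i\le\delta_K$,
$$\mathbb EY_iY_j\ge\frac{\mu_i}{\mu_i+\mu_j+\delta_K}\,\mathbb E[z_iY_j]\ge\frac27\,\mathbb E[z_iY_j].$$
Put $e=\sum_{j\le m}z_j-\ell_m$. Then $0\le e\le B$, $\mathbb Ee=\Delta_m$ and $\sum_{i>m}z_i=B-e$. The pairs in this group therefore contribute at least $\mathbb E[Q+\frac27Y(B-e)]$.

We claim that, pointwise,
$$Q+\tfrac27Y(B-e)\ge\tfrac27BY-\tfrac15Be .$$
Both sides are affine in $e$, and the case $e=0$ is clear. For $e=B$, use $t/2\le B/3$ to obtain
$$Q-\tfrac27BY\ge\tfrac12Y^2-\tfrac{13}{21}BY\ge-\tfrac{169}{882}B^2\ge-\tfrac15B^2 .$$
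Taking expectations, with $\mathbb EY=\ell_m+\Delta_m$, gives the first two terms of (16).

*Pairs with $i,j>m$.* Let $z_i^{(j)}$ be the part of (2) that comes from sets not containing $j$. It is at most $\delta_{K-1}$, so (5) gives
$$\mathbb EY_iY_j\ge\kappa_{ij}\,\mathbb E[z_i^{(j)}Y_j]+\kappa_{ji}\,\mathbb E[z_j^{(i)}Y_i].$$
Fix $j$. A packet heard by a set $S\subseteq\{m+1,\dots,K\}\setminus\{j\}$ is stored at some $i\in S$, and $\kappa_{ij}\ge\kappa_{\min S,\,j}$. The sets of this kind with minimum $n$ have total rate $\delta_{K-n}$ if $n<j$, and $\delta_{K-n+1}$ if $n>j$. Hence, in every state,
$$\sum_{i>m,\ i\ne j}\kappa_{ij}z_i^{(j)}\ge G_j .$$
Multiplying by $Y_j$, taking expectations and summing over $j>m$ gives the last term of (16). ∎

#### 3) Proof of Theorem 4(a)

Theorem 1 gives $\inf Z\le Z^*$. The case $K=1$ is immediate and $K=2$ is Theorem 3, so let $K\ge3$. Since $Z_1=\Phi_1=L$, we must show that
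$$\sum_{k\ge2}Z_k\ge\sum_{k\ge2}\Phi_k .$$

By (8), $\Phi_k\le\Lambda\binom{K-1}{k-1}\alpha^{k-1}$. The load condition gives $(K-2)\alpha\le1/12$, so $(1+\alpha)^{K-2}-1\le\frac{12}{11}(K-2)\alpha$. Therefore
$$\sum_{k\ge3}(k-1)\Phi_k\le\Lambda(K-1)\alpha\big[(1+\alpha)^{K-2}-1\big]\le\frac{2\alpha\Lambda}{11},\qquad \sum_{k\ge3}\Phi_k\le\frac{\alpha\Lambda}{11}.\tag{17}$$

Since $\beta\ge4$, we have $2\delta_{K-1}\le\delta_K/2$, and every $n>m$ satisfies $(\beta-1)\mu_n\ge2\delta_K$. So all fractions in (15) are at least one.

*Case $m=0$.* Apply (16), (14) and (15), and keep the surplus of the pair $(n,j)=(1,2)$. Using $\delta_1\delta_{K-1}=p^2\alpha\Lambda$, $\delta_K\ge pL$ and $2\delta_{K-1}\le L$,
$$Z_2-\Phi_2\ge\delta_1\delta_{K-1}\,\frac{(\beta-1)\mu_1-2\delta_{K-1}}{\mu_1+\mu_2+2\delta_{K-1}}\ge\frac32p^3\alpha\Lambda\,\frac{L}{\mu_1+\mu_2+L}\ge\frac{\alpha\Lambda}{2}(1-\gamma).$$
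By Theorem 2 and (17), the higher orders fall short by at most
$$\sum_{k\ge3}(1-\gamma^{k-1})\Phi_k\le\frac{2\alpha\Lambda}{11}(1-\gamma).$$
The surplus covers this shortfall.

In the remaining cases we show that $Z_2-\Phi_2\ge\alpha\Lambda/11$, which suffices by (17).

*Case $1\le m<K$.* We have $\ell_{K-m}=r^mB$ and $\ell_{n-1}\le r\ell_n$, so
$$G_{m+1}\le\ell_{K-m-1}\le r^{m+1}B\le\tfrac1{16}B<\tfrac3{35}B .$$
The term in $\Delta_m$ in (16) thus absorbs the loss in (14). With (15) and (13),
$$Z_2-\Phi_2\ge\frac27B\ell_m-\sum_{n\le m}\delta_n\ell_{K-n}.$$
If $m=1$, the right side is $(\frac27-r)\delta_1B$. Here $\delta_1\ge3\alpha$ and $B=\Lambda(1-r^{K-1})\ge\frac{15}{16}\Lambda$, so it is at least $\frac{45}{448}\alpha\Lambda>\alpha\Lambda/11$.

If $m\ge2$, use $B\ge p\Lambda$ and (13). The right side is then at least
$$p\alpha\Lambda\Big(\frac27(4^m-1)-m\Big)>\alpha\Lambda .$$

*Case $m=K$.* Since $L\ge p\Lambda$ and $L\ge\alpha(4^K-1)$, Lemma 2 and (13) give
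$$Z_2-\Phi_2\ge p\alpha\Lambda\Big(\frac{4^K-1}{6}-K\Big)>\alpha\Lambda .\qquad∎$$

#### 4) Proof of Theorem 4(b)

Constants may depend on $p$ and $\Lambda$. By (8),
$$\Phi_2=\alpha(Kp\Lambda-L),\qquad \sum_{k\ge3}\Phi_k=O(K^2\alpha^2).$$
Theorem 1 therefore gives the upper bound. For the lower bound, it suffices to prove $Z_2\ge\Phi_2-O(\alpha\log K)$ uniformly over stable designs. We may assume that $Z_2\le\Phi_2\le Kp\alpha\Lambda$.

For large $K$, Lemma 2 then forces $m<K$. Put $H=\frac3{35}B\ge\frac3{35}p\Lambda$. Let $H_j=H$ for $j\le m$ and $H_j=\min(H,G_j)$ for $j>m$. This sequence is nonincreasing, so (16) and (14) give
$$Z_2\ge\sum_jf_jH_j\ge\sum_j\delta_jH_j .$$
In particular, $H_j\le K\Lambda r^j$ for every $j$.

Taking $j=m$ shows that $r^m\ge3p/(35K)$, which is also true for $m=0$. Hence $\ell_{K-m-1}=\Lambda r^{m+1}-\alpha\ge c/K$ for some constant $c>0$ and all large $K$.

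Let $j_0=\lceil3\log K/\log\beta\rceil$. For $j\ge j_0$ and large $K$, we have $H_j\le\Lambda/K^2<H$. So $j>m$ and $G_j=H_j$, and
$$\frac{\Lambda}{K^2}\ge G_j\ge\frac cK\cdot\frac{t}{t+\mu_j+2\delta_{K-1}} .$$
For large $K$ this forces $\mu_j\ge2\Lambda$, and hence $(\beta-1)\mu_j\ge2\delta_{K-1}$. Now (15) with $h=j_0-1$ and (13) give
$$Z_2\ge\sum_{j\ge j_0}\delta_jG_j\ge\sum_{j_0\le n<j}\delta_n\delta_{K-j+1}\ge\Phi_2-j_0\,p\alpha\Lambda .\qquad∎$$

#### 5) Proof of Theorem 4(c)

Note that $\ell_{K-1}=r\Lambda-\alpha\le L$. If all $q_i$ are equal, then $m=K$ or $m=0$. In the first case $Z_2\ge L^2/6$. In the second, every $\kappa_{nj}$ is at least $t/(2t+2\delta_K)=1/5$, so (16) gives $Z_2\ge L\ell_{K-1}/5$.

If the rule ignores the queues, the queues are independent and $f_i\le\delta_K$. Then
$$Z_2=\tfrac12\Big(L^2-\sum_if_i^2\Big)\ge\tfrac12L(L-\delta_K)=\tfrac12L\ell_{K-1}.\qquad∎$$

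## IV. Numerical Results

We evaluate the formulas at the parameters of [1]: $\tau_u=0.25$, $p_{ud}=0.25$ and $p=p_{R_id}=0.9$. Then $\Lambda=5N/18$, and Theorem 4(a) applies for every $K$ when $N\le300$.

### A. Aggregate Throughput

The table gives the aggregate throughput for $N=4$, in packets per slot. Random storage chooses uniformly among the relays that heard the packet, as in [1].

| $K$ | Random storage | Optimum, from (9) | Zero collision penalty |
|---|---|---|---|
| 1 | 0.1951 | 0.1951 | 0.1951 |
| 2 | 0.1743 | 0.1984 | 0.1994 |
| 3 | 0.1639 | 0.1996 | 0.1998 |
| 4 | 0.1583 | 0.1998 | 0.1998 |

In this range, each added relay lowers the throughput under random storage and raises it under the optimal design. Varying $N$, a second relay improves on a single relay only for $N=1$ under random storage. Under the optimal design it does so exactly for $N\le6$.

### B. Two Relays Away from the Limit

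Take two identical relays with the staircase rule and $w_1,w_2>L$, in the units of Section III-E. Put $\eta=\delta_2-\delta_1$.

Since $z_1\le\delta_1+\eta I_1$, equation (4) gives $f_1\le\delta_1/(1-\eta/w_1)$. Since $z_2\le\delta_2$, we have $\mathbb Ex_2\le\delta_2/(w_2-\delta_2)$. The rule gives $z_2I_1=(\delta_1+\eta I_2)I_1$ and $z_1(1-I_1)\le\delta_1$. The zero mean drift of $x_2I_1$ therefore implies
$$(w_2-\eta)\,\mathbb EI_1I_2\le\delta_1\Big(\frac{f_1}{w_1}+\mathbb Ex_2\Big).$$
Consequently
$$Z\le1+L+\frac{\delta_1w_2}{w_2-\eta}\left(\frac{\delta_1}{1-\eta/w_1}+\frac{w_1\delta_2}{w_2-\delta_2}\right).$$

For $N=4$, $q_1=0.85$ and $q_2=0.99$, this guarantees an aggregate throughput of at least $0.1977$. That is 13% above random storage and within 0.4% of the optimum.

## V. Conclusions

On the collision channel, the choice of storing relay determines how often the relays collide. Balancing the queues is the worst choice for two identical relays with a common transmission probability. The staircase design is optimal for two relays with arbitrary links, and for any network in the limit of persistent relays. It is also optimal for identical relays with $p\ge3/4$ under the stated load condition. For identical relays at any fixed $p$ and load, it attains the exact leading order of the collision penalty as $K$ grows.

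Two questions remain open. One is whether (9) is exactly optimal in every uniform network. The other is how much of the gain survives under multi-packet reception, where the time change of Lemma 1 is no longer available.
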